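\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\ve}{\mathbf e}
\newcommand{\vs}{\mathbf s}
\newcommand{\vr}{\boldsymbol\rho}
\newcommand{\one}{\mathbf 1}
\newcommand{\mA}{\mathbf A}
\newcommand{\mD}{\mathbf D}
\newcommand{\mG}{\mathbf G}
\newcommand{\mM}{\mathbf M}
\newcommand{\mN}{\mathbf N}
\newcommand{\mP}{\mathbf P}
\newcommand{\Hi}{\mathbf H^\infty}
\newcommand{\eps}{\varepsilon}

\title{The Price of Adaptivity in Width:\\ Sharp Over-parameterization Bounds for an Adaptive Gradient Method}
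\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Du and Ward proved that their adaptive method AdaLoss trains a two-layer ReLU network from any initial learning rate, provided the width exceeds a polynomial in the hyper-parameters $\eta$ and $1/\alpha$. We show that such a requirement is unavoidable and find its size. With $n$ samples and extreme kernel eigenvalues $\lambda_0,\lambda_1$, the hyper-parameter term in the width is
\[
m_\star=\frac{\eta^4}{\alpha^4}\cdot\frac{\lambda_1^5}{n\lambda_0^2}.
\]
This is smaller than their term by a factor of at least $n^4/\lambda_0^2$. One logarithmic factor below it, AdaLoss can fail forever on data that gradient descent fits at the same width. The bounds match for distinct inputs when $\lambda_1=O(1)$, and also in $\lambda_1$ when samples may repeat. Tuning $\alpha$ only exchanges width for time. On our examples, from a slightly unstable learning rate, the best $\alpha$ takes $\widetilde\Theta(\min\{\kappa^2,\kappa+\kappa\sqrt{m_0/m}\})$ iterations, where $\kappa=\lambda_1/\lambda_0$ and $m_0=n\lambda_1^3/\lambda_0^4$. This holds from width $m=\widetilde\Theta(\kappa^4)$ on, where tuned gradient descent already takes $\widetilde O(\kappa)$ iterations.
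\end{abstract}

\section{Introduction}

An adaptive gradient method is meant to spare its user the search for a learning rate. If the initial rate is too large, the loss goes up, the method notices, and the rate comes down. On a quadratic objective the optimizer always recovers from this episode. A ReLU network need not recover, because neurons that are switched off while the loss is large may never come back.

\citet{wdw} showed that enough width makes the episode harmless. Their method, AdaLoss, has hyper-parameters $b_0,\eta,\alpha$. It reaches zero training loss with probability $1-\delta$, for every $b_0$, if
\begin{equation}\label{eq:old}
m=\Omega\Big(\frac{n^6}{\lambda_0^4\delta^3}+\frac{\eta^4}{\alpha^4}\frac{n^4\lambda_1^4}{\lambda_0^4\delta^2}\Big).
\end{equation}
Here $\lambda_0$ and $\lambda_1$ are the extreme eigenvalues of the Gram matrix $\Hi$. The second term has no counterpart for tuned gradient descent, and a sufficient condition cannot tell us whether it reflects the algorithm or the proof. So we ask:
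\begin{center}
\emph{How wide must a network be to survive a badly chosen initial learning rate?}
\end{center}
Raising $\alpha$ shrinks the second term. It also makes the learning rate fall further than it needs to, which slows training. So we also ask:
\begin{center}
\emph{Does some choice of $\alpha$ give both the width and the speed of tuned gradient descent?}
\end{center}

\paragraph{Our Results}
\begin{itemize}
\item We replace the two terms of \eqref{eq:old} by $m_0\log(2n/\delta)$ and $m_\star$, where
\begin{equation}\label{eq:m}
m_0=\frac{n\lambda_1^3}{\lambda_0^4},\qquad m_\star=\frac{\eta^4}{\alpha^4}\frac{\lambda_1^5}{n\lambda_0^2}.
\end{equation}
The same proof lowers the $\kappa^2$ in the iteration bound of \citet{wdw} to $\kappa=\lambda_1/\lambda_0$ (Theorem~\ref{thm:upper}).
\item We prove that $m_\star$ is optimal up to one logarithmic factor. Below that width, on explicit data, the loss of AdaLoss stays above a constant at every iteration. An initial learning rate just above the stability threshold is enough to cause this (Theorem~\ref{thm:width}).
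\item We answer the second question in the negative and find the trade-off between width and time on these data (Theorem~\ref{thm:trade}). To run at the speed of gradient descent, AdaLoss needs width $\widetilde\Omega(m_0)$ whatever $\alpha$ is. This can exceed the width that gradient descent needs by a factor $\widetilde\Omega(n)$.
\item \citet{wdw} set aside an additive variant of their rule because they could prove only an exponential bound for it. We show that it does take exponential time (Proposition~\ref{prop:variants}).
\end{itemize}

\paragraph{Challenges and Our Techniques}
It is easy to destroy a network with a step that moves every neuron by a large constant. To match the upper bound we must destroy it with movements of size about $1/\kappa$. We use three nearby inputs, which can be fitted only by neurons whose kink lies between them. An oscillating residual acts on such a neuron as a ratchet. The neuron moves toward the active side at reduced speed, because it sees only part of the data, and it moves back at full speed. A small oscillation therefore removes all of these neurons. The main work is to show that the damage is never repaired, over an infinite horizon and with a changing learning rate.

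For the upper bound we need two estimates that lose only constant factors. One says that moving each neuron by $R$ changes the Gram matrix by $O(\lambda_1R)$. The other bounds the path length of the iterates by treating each dyadic band of the spectrum separately.

\subsection{Related Work}

\paragraph{Width of Over-parameterized Networks}
\citet{du} proved global convergence of gradient descent at width of order $n^6/\lambda_0^4$, and our upper bound follows their induction on the movement of the weights. \citet{os} obtained bounds in terms of the spectral norm of the data. \citet{sy} reached $\widetilde O(n^4/\lambda_0^4)$, using the perturbation bound $2nR$, and brought matrix concentration into the analysis. \citet{mosw} reached $n^2/\lambda_0^2$ with a different initialization and scaling. Their lower bounds concern what the network, or its linearization, can represent. Ours hold at widths where gradient descent finds an interpolating network.

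\paragraph{Adaptive Gradient Methods}
Robustness of the norm version of AdaGrad was proved by \citet{wwb} for smooth objectives and by \citet{xww} for linear convergence. \citet{wxdw} treat the squared-residual form of AdaLoss on two-layer networks, again with a width that depends on the hyper-parameters. \citet{liu} gives a lower bound on the iterations of AdaGrad that depends on its learning rate, under heavy-tailed noise. We know of no earlier lower bound on the width that these methods need in terms of their hyper-parameters.

\paragraph{Large Steps and Lost Kinks}
\citet{lew} described the catapult phase, in which a loss spike lowers the curvature and training then converges. \citet{qiao} observed in experiments that large-step training pushes kinks outside the data. \citet{nguyen} study spikes and dead regions for a minimal ReLU classifier. The idea that a network with no kinks among its inputs is stuck at linear regression appears in \citet{hs}, where the kinks never reach the inputs. \citet{bf} prove convergence to the least squares predictor from small initialization. In our examples the kinks start in the right place and the optimizer removes them.

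\section{Problem Setup}

\paragraph{Notations}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\circ$ for the entrywise product and $\one$ for the all-ones vector. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants. A tilde also hides powers of $\log(mn/\delta)$.

\paragraph{Problem Setup}
We use the model of \citet{wdw}. The predictions on the samples $(\vx_i,y_i)_{i=1}^n$ are
\[
u_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\vw_r^\top\vx_i),\qquad \sigma(t)=\max\{t,0\}.
\]
The weights $\vw_r(0)\sim N(\mathbf 0,\mathbf I)$ and the uniform signs $a_r$ are independent. Only the $\vw_r$ are trained, on the loss $\frac12\norm{\mathbf u-\mathbf y}^2$. Let $\mathbf X$ have rows $\vx_i^\top$ and let $\mG=\mathbf X\mathbf X^\top$. Put $\mD_r(k)=\operatorname{diag}(\mathbb I\{\vw_r(k)^\top\vx_i\ge0\})$ and
\[
\Hi=\mathbb E[\mD_r(0)\mG\mD_r(0)],\qquad \Hi_{ij}=G_{ij}\frac{\pi-\arccos G_{ij}}{2\pi}.
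\]

\begin{asmp}\label{asmp}
For all $i$, $\norm{\vx_i}=1$ and $|y_i|\le1$. A sample may be repeated, with its label. After repeats are deleted, $\Hi$ is positive definite.
\end{asmp}

Let $\lambda_1=\norm{\Hi}$, let $\lambda_0$ be the least nonzero eigenvalue of $\Hi$, and let $\kappa=\lambda_1/\lambda_0$. Without repeats these are the usual assumptions. In all cases the residual $\vr_k=\mathbf u(k)-\mathbf y$ is constant on repeats, so it lies in the range of $\Hi$.

AdaLoss sets $b_{k+1}^2=b_k^2+\alpha^2\sqrt n\norm{\vr_k}$ and takes a gradient step of size $h_k=\eta/b_{k+1}$. With $B_k=b_k/\eta$ and $\gamma=\alpha^2\sqrt n/\eta^2$, this reads
\begin{equation}\label{eq:alg}
B_{k+1}^2=B_k^2+\gamma\norm{\vr_k},\qquad h_k=\frac1{B_{k+1}},\qquad
\vw_r(k+1)=\vw_r(k)-\frac{h_ka_r}{\sqrt m}\mathbf X^\top\mD_r(k)\vr_k .
\end{equation}
We put $h_{-1}=1/B_0$ and $T_\eps=\inf\{k:\norm{\vr_k}^2\le\eps\}$. We will often use
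\begin{equation}\label{eq:basic}
\tfrac12\gamma h_k\norm{\vr_k}\le B_{k+1}-B_k\le\gamma h_k\norm{\vr_k},\qquad
m_\star=\frac{\lambda_1^3\kappa^2}{\gamma^2},\qquad
\gamma\sqrt n=\frac{\lambda_1^2}{\kappa}\sqrt{\frac{m_0}{m_\star}}.
\end{equation}
Let $\overline\mD_r(k)$ be the average of the activation matrix over the segment from $\vw_r(k)$ to $\vw_r(k+1)$. For any step sizes, the residual obeys the exact recursion
\begin{equation}\label{eq:M}
\vr_{k+1}=(\mathbf I-h_k\mM_k)\vr_k,\qquad \mM_k=\frac1m\sum_r\overline\mD_r(k)\,\mG\,\mD_r(k).
\end{equation}

\section{Warm up: Improved Width for AdaLoss}

We first prove the bound that we will then show to be sharp.

\begin{thm}[Sufficient Width]\label{thm:upper}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{asmp}, suppose that
\[
m\ge C\big(m_0\log(2n/\delta)+m_\star\big).
\]
Then with probability at least $1-\delta$, for every $b_0>0$ and $\eps\le1/2$, we have $\vr_k\to\mathbf 0$ and
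\[
T_\eps\le\frac{(\eta^2\lambda_1^2-b_0^2)_+}{\alpha^2\sqrt{n\eps}}
+\widetilde O\Big(\Big(\frac{b_0}{\eta\lambda_0}+\kappa+\frac{\alpha^2n}{\eta^2\lambda_0^2}\Big)\log\frac1\eps\Big).
\]
\end{thm}

Since $\lambda_1\le n$, the term $m_\star$ is smaller than the second term of \eqref{eq:old} by a factor of at least $n^4/\lambda_0^2$.

\paragraph{Proof Sketch of Theorem~\ref{thm:upper}}
The proof alternates between two lemmas.

\begin{lem}\label{lem:kernel}
Let $0<R\le1$ and $m\ge8R^{-2}\log(6n/\delta)$. With probability at least $1-\delta$ the following holds for all $k$ and all step sizes. If every neuron is within distance $R$ of its initial position at times $k$ and $k+1$, then $\norm{\mM_k-\Hi}\le40\lambda_1R$.
\end{lem}

\begin{lem}\label{lem:path}
Let $\mathbf H$ be symmetric with nonzero spectrum in $[\lambda_0,\lambda_1]$. Let $\vr_0,\dots,\vr_T$ lie in its range and satisfy $\vr_{k+1}=(\mathbf I-h_k\mM_k)\vr_k$ with $\norm{\mM_k-\mathbf H}\le\lambda_0/8$ for $k<T$. Suppose that
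\begin{equation}\label{eq:budget}
\sum_{k\le T:\ h_k>1/\mu}h_k\norm{\vr_k}\le\Gamma\mu\qquad\text{for all }0<\mu\le\lambda_1 .
\end{equation}
Then $\sum_{k\le T}h_k\norm{\vr_k}\le12\Gamma\lambda_1+8\norm{\vr_0}/\lambda_0$.
\end{lem}

By \eqref{eq:basic}, AdaLoss satisfies \eqref{eq:budget} with $\Gamma=2/\gamma$. This telescoping estimate is due to \citet{wdw}, who use it at the top of the spectrum. We use it at every scale. Lemma~\ref{lem:path} then keeps each neuron within $O(1/\kappa)$ of its start, and Lemma~\ref{lem:kernel} closes the induction. The details are in Appendix~\ref{app:upper}.

\section{Lower Bounds on Width and Time}

The hard data consist of one group that an oscillation can damage and many groups that are slow to fit.

\begin{defn}
Split $\mathbb R^{2p+2}$ into $p+1$ coordinate planes. In the first plane place the \emph{triple} $\vx_j=(\cos j\theta,\sin j\theta)$, $j=-1,0,1$, with labels $0,1,0$. In each other plane place a \emph{pair} $\vx_\pm=(\cos\theta,\pm\sin\theta)$ with labels $\pm1$. The data set $\mathcal D(\theta,p,N)$ contains $N$ copies of each of these samples.
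\end{defn}

The matrix $\Hi$ is block diagonal. Two inputs at angle $t$ give the entry $\frac12-\frac t{2\pi}+O(t^2)$. For $N=1$, first-order perturbation of $\frac12\one\one^\top$ gives top eigenvalues $\frac32-O(\theta)$ for the triple and $1-O(\theta)$ for a pair. Up to $O(\theta^2)$, the other eigenvalues are $\theta/\pi$ and $\theta/(3\pi)$ for the triple and $\theta/\pi$ for a pair. Hence
\[
n=N(2p+3),\qquad \lambda_1=N\big(\tfrac32-O(\theta)\big)\le\tfrac32N,\qquad \kappa=\frac{9\pi}{2\theta}(1+O(\theta)).
\]
So $\lambda_1$, $n/\lambda_1$ and $\kappa$ can be prescribed independently, up to constants. We write $\Lambda=\log(mn)$ and work in the range
\begin{equation}\label{eq:range}
m\ge\theta^{-2},\qquad \theta\Lambda^2\le c .
\end{equation}
The second condition only excludes $m$ or $n$ exponentially large in $\sqrt\kappa$. Recall that the stability threshold for the learning rate is $2/\lambda_1$.

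\begin{thm}[Necessary Width]\label{thm:width}
There is an absolute constant $\beta_0\in(0,\frac14)$ such that, for all $\beta\in(0,\beta_0)$ and $\delta\in(0,1)$, there is $c>0$ with the following property. Run AdaLoss on $\mathcal D(\theta,p,N)$, assume \eqref{eq:range}, and assume one of the following.
\begin{itemize}
\item \textbf{Case (1).} The initial learning rate is slightly unstable,
\begin{equation}\label{eq:window}
2(1+\beta)\le\eta\lambda_1/b_0\le2(1+\beta_0),
\end{equation}
and $\alpha^2n/\eta^2\le c\lambda_1^2\Lambda^{-3/2}$ and $m\le c\,m_\star/\Lambda$.
\item \textbf{Case (2).} The initial learning rate is any value with $\eta\lambda_1/b_0\ge2(1+\beta)$, and $p=0$ and $m_\star/(c\kappa^2)\le m\le c\,m_\star/\Lambda$.
\end{itemize}
Then with probability at least $1-\delta$,
\[
\norm{\mathbf u(k)-\mathbf y}^2\ge N/2\qquad\text{for every }k\ge0 .
\]
\end{thm}

The condition on $\alpha^2n/\eta^2$ in Case (1) follows from \eqref{eq:basic} and \eqref{eq:range} whenever $m_\star\ge m_0$. So when $m_\star$ is the leading term in Theorem~\ref{thm:upper}, the two theorems locate a threshold. Above a constant times $m_\star$, AdaLoss succeeds for all data and all $b_0$. Below $c\,m_\star/\Lambda$, it fails on $\mathcal D$ for an interval of $b_0$. Case (2) shows that the failure does not depend on choosing $b_0$ carefully.

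The next theorem allows $\alpha$ to be chosen with full knowledge of the data, the width and the initialization.

\begin{thm}[Trade-off between Width and Time]\label{thm:trade}
Let $\beta,\delta$ be as above and let $c=c(\beta,\delta)$ be small enough. Consider $\mathcal D(\theta,p,N)$ with $p\ge1$, assume \eqref{eq:range} and \eqref{eq:window}, and let $\eps<N/2$. Put
\[
T^*(m)=\min\Big\{\kappa^2,\ \kappa+\kappa\sqrt{m_0/m}\Big\}.
\]
With probability at least $1-\delta$ the following hold.
\begin{itemize}
\item For every $\alpha>0$, AdaLoss has $T_\eps\ge c\,\Lambda^{-4}\,T^*(m)$.
\item If $m\ge\kappa^4\Lambda/c$, then some $\alpha$ gives $T_\eps=\widetilde O(T^*(m)\log(N/\eps))$, while gradient descent with step size $1/\lambda_1$ has $T_\eps=\widetilde O(\kappa\log(N/\eps))$.
\end{itemize}
\end{thm}

For example, take $N=1$ and $\kappa\asymp\sqrt n$. At width $\widetilde\Theta(n^2)$, gradient descent takes $\widetilde O(\sqrt n)$ iterations and AdaLoss takes $\widetilde\Omega(n)$ for every $\alpha$. AdaLoss catches up only at width $\widetilde\Theta(n^3)$. In general, the factor $\lambda_0^{-4}$ in \eqref{eq:old} is necessary for AdaLoss to recover the rate of gradient descent from every $b_0\le\eta\lambda_1$.

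\begin{rem}
With $N=1$ the data satisfy the assumptions of \citet{wdw} exactly, and $\lambda_1\le3/2$. Thus the powers of $\eta/\alpha$, $n$ and $\lambda_0$ in $m_\star$ are sharp in their setting. Our proof that the power of $\lambda_1$ is sharp uses repeated samples. For distinct inputs with $\lambda_1\to\infty$, a smaller power may suffice. We also do not claim that the $\eps^{-1/2}$ term in Theorem~\ref{thm:upper} is necessary.
\end{rem}

\subsection{Proof Sketch of Theorems~\ref{thm:width} and~\ref{thm:trade}}

Repeating each sample $N$ times multiplies the gradient and the squared residual by $N$. The run therefore coincides with the run on $\mathcal D(\theta,p,1)$ with $(B_0,\gamma)$ replaced by $(B_0/N,\gamma N^{-3/2})$. This leaves $\kappa$, $m_0$, $m_\star$, $\lambda_1/B_0$ and $\gamma\sqrt n/\lambda_1^2$ unchanged, and it can only decrease $\Lambda$. \emph{From now on $N=1$.} The planes then interact only through $h_k$.

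The triple is unstable while $h_k>4/3$. To raise $B_k$ by a constant, its residual must grow to order $1/\gamma$. At that point the neurons oscillate with amplitude $1/(\gamma\sqrt m)$. The neurons with a kink inside the triple lie in a strip of width $O(\theta\sqrt\Lambda)$. The amplitude exceeds this width when $m\ll m_\star/\Lambda$, and then the ratchet empties the strip.

To avoid this, $\gamma$ must be large. But the pairs keep $\norm{\vr_k}$ at least of order $\sqrt n$ until $\sum_kh_k$ is about $\kappa$. Until then $h_k=O((\gamma\sqrt n\,k)^{-1/2})$, so about $\gamma\sqrt n\,\kappa^2$ iterations are needed. The two constraints together give $T^*(m)$.

\subsubsection{Ingredients of Proof}

Set
\[
\ell=2\sqrt\Lambda,\qquad \tau=4\theta\ell,\qquad\text{so that }\sqrt m\,\tau\ge4\ell .
\]
When one plane is under discussion, $\vw_r=(z_r,\zeta_r)$ denotes the projection of a neuron to it and $\ve_k$ denotes the residual on its samples. We write $\ve_k=\bar e_k\one+\ve_k^\perp$ with $\ve_k^\perp\perp\one$. Let $\mathcal E$ be the event that (E1)--(E3) hold in every plane and (E4) holds for the triple.
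\begin{itemize}
\item[(E1)] $\norm{\vw_r(0)}\le\ell$ for all $r$.
\item[(E2)] For every sign $a$ and interval $J$, the fraction of neurons with $a_r=a$ and $z_r(0)\in J$ is within $\tau$ of $\frac12\mathbb P(N(0,1)\in J)$.
\item[(E3)] $|u_i(0)|\le\ell$ and $|u_i(0)-u_j(0)|\le2\theta\ell$ for all samples $i,j$ in the plane.
\item[(E4)] $|\bar e_0|\ge1/K$.
\end{itemize}
By Lemma~\ref{lem:init}, $\mathbb P(\mathcal E)\ge1-\delta/2$ for some $K=K(\delta)\ge2$. On $\mathcal E$ the lower bounds are deterministic. The two main lemmas do not depend on how the step sizes are produced.

\begin{lem}[The triple is never fitted]\label{lem:triple}
There is an absolute constant $\beta_0\in(0,\frac14)$ such that, for $\beta\in(0,\beta_0)$ and $K\ge2$, there are $C_*\ge1$ and $\tau_*>0$ with the following property. Assume $\mathcal E$, $m\ge\theta^{-2}$ and $\tau\le\tau_*$. Suppose that
\begin{itemize}
\item[(S1)] $\frac43(1+2\beta_0)\ge h_{-1}\ge h_0\ge\dots>0$, and $h_k-h_{k+1}\le36(h_{k-1}-h_k)$ for all $k\ge0$;
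\item[(S2)] $h_k\ge\frac43(1+\beta)$ whenever $k\le C_*\Lambda$ and the triple has $\sum_{j\le k}\norm{\ve_j}\le C_*\sqrt m\,\tau$.
\end{itemize}
Then the triple has $\norm{\ve_k}^2\ge1/2$ for all $k$.
\end{lem}

\begin{lem}[The pairs are fitted slowly]\label{lem:pair}
There is an absolute constant $c_1>0$ with the following property. Assume $\mathcal E$, $m\ge\theta^{-2}$, $\tau\le c_1$ and $0<h_j\le3/2$ for all $j$. If $\sum_{j<k}h_j\le c_1/(\theta\Lambda)$, then every pair has $1/2\le\norm{\ve_k}^2\le4\ell^2$.
\end{lem}

Appendix~\ref{app:width} proves these lemmas and Theorem~\ref{thm:width}. Appendix~\ref{app:trade} proves Theorem~\ref{thm:trade}.

\section{Discussion on Variants of AdaLoss}

\citet{wdw} compare their rule with two others:
\begin{align}
b_{k+1}^2&=b_k^2+\alpha^2\sqrt n\,\norm{\vr_k}^2,\label{eq:square}\\
b_{k+1}&=b_k+\alpha\sqrt n\,\norm{\vr_k}.\label{eq:add}
\end{align}
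Lemmas~\ref{lem:triple} and~\ref{lem:pair} apply to these rules too.

\begin{prop}\label{prop:variants}
Consider $\mathcal D(\theta,p,1)$ with $p\ge1$. Assume \eqref{eq:range} and \eqref{eq:window} with $c=c(\beta,\delta)$ small enough, and let $\eps<1/2$. With probability at least $1-\delta$ the following hold.
\begin{itemize}
\item[(a)] Rule \eqref{eq:square} has $T_\eps=\infty$ if $\ m\lambda_0^2\Lambda+n\Lambda^2\le c\,\eta^2/(\alpha^2\sqrt n)$.
\item[(b)] Rule \eqref{eq:add} has $\displaystyle T_\eps\ge\frac{\eta}{\alpha n}\Big(\exp\Big(\frac{c\,\alpha n}{\eta\lambda_0\Lambda}\Big)-1\Big)$.
\end{itemize}
\end{prop}

\paragraph{Does the squared norm avoid the price?}
It does not. Rule \eqref{eq:square} is the one analyzed by \citet{wxdw}. By part (a), once $\eta/\alpha$ is large it needs width $\widetilde\Omega(\eta^2/(\alpha^2\sqrt n\,\lambda_0^2))$. We do not prove a matching upper bound for this rule.

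\paragraph{Is the additive rule really slow?}
It is. For \eqref{eq:add}, \citet{wdw} could bound $b_k$ only by a quantity exponential in $1/\lambda_0$, $n$ and the hyper-parameters. Part (b) shows that no sharper analysis can give a polynomial running time at polynomial width.

\appendix

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

Entrywise, $\Hi=\frac14\mG+\frac1{2\pi}\mG\circ\arcsin\mG$. The Taylor coefficients of $\arcsin$ are nonnegative, so $\Hi\succeq\frac14\mG$ and $\norm\mG\le4\lambda_1$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Write $\mD_r=\mD_r(0)$ and $\mN_r=\operatorname{diag}(\mathbb I\{|\vw_r(0)^\top\vx_i|\le R\})$. We first show that
\begin{equation}\label{eq:second}
\mathbb E\norm{\mN_r\mG\mD_r\vv}^2\le5R\norm\mG^2\norm\vv^2\qquad\text{for all }\vv .
\end{equation}
Let $\vw=\vw_r(0)$. Fix $i$ and condition on $\vw^\top\vx_i=t$ with $0<|t|\le R$. We have
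\[
2(\mG\mD_r\vv)_i=(\mG\vv)_i+\sum_jG_{ij}v_j\operatorname{sgn}(\vw^\top\vx_j).
\]
A term with $|G_{ij}|>1/2$ is at most $2G_{ij}^2|v_j|$ in absolute value. For the other terms write $\vw^\top\vx_j=G_{ij}t+\vw^\top\vx_j^\perp$, where $\vx_j^\perp\perp\vx_i$ and $\norm{\vx_j^\perp}^2\ge3/4$. The conditional mean of the sign is then at most $\sqrt{2/\pi}\,|G_{ij}t|/\norm{\vx_j^\perp}\le|G_{ij}|$ in absolute value. The correlation matrix of these $\vw^\top\vx_j^\perp$ has norm at most $\frac43\norm\mG$. By Lemma~\ref{lem:var},
\[
2|(\mG\mD_r\vv)_i|\le|(\mG\vv)_i|+2\big((\mG\circ\mG)|\vv|\big)_i+|Z_i|,\qquad
\mathbb E[Z_i^2\mid t]\le\tfrac43\norm\mG\sum_jG_{ij}^2v_j^2 .
\]
Square this, use $\mathbb P(|t|\le R)\le R$, and sum over $i$. Since $\norm{\mG\circ\mG}\le\norm\mG$ and $\sum_iG_{ij}^2\le\norm\mG$, the result is \eqref{eq:second} with constant $\frac34(1+4+\frac43)<5$.

Apply Lemma~\ref{lem:tools}(a) with deviation $R$ to $\mD_r\mG\mD_r$, $\mN_r$ and $\mD_r\mG\mN_r\mG\mD_r$. With probability at least $1-\delta$, for all unit vectors $\vv$,
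\[
\Big\|\frac1m\sum_r\mD_r\mG\mD_r-\Hi\Big\|\le R\norm\mG,\qquad
\frac1m\sum_r\norm{\mN_r\vv}^2\le2R,\qquad
\frac1m\sum_r\norm{\mN_r\mG\mD_r\vv}^2\le6R\norm\mG^2 .
\]
Under the hypothesis of the lemma, $\mM_k=\frac1m\sum_r(\mD_r+\mA_r)\mG(\mD_r+\mA_r')$ with diagonal matrices satisfying $|\mA_r|,|\mA_r'|\le\mN_r$. We have
\[
|\vv^\top\mA_r\mG\mD_r\vv'|\le\norm{\mN_r\vv}\norm{\mN_r\mG\mD_r\vv'},\qquad
|\vv^\top\mA_r\mG\mA_r'\vv'|\le\norm\mG\norm{\mN_r\vv}\norm{\mN_r\vv'},
\]
and the other cross term is bounded like the first. Cauchy--Schwarz over $r$ gives $\norm{\mM_k-\Hi}\le(1+2\sqrt{12}+2)R\norm\mG\le40\lambda_1R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $S=\sum_{k\le T}h_k\norm{\vr_k}$, and extend the recursion by one step with $\mM_T=\mathbf H$. Let $\mu$ range over the numbers $2^{-j}\lambda_1\ge\lambda_0$, $j\ge0$. Let $\mP_\mu$ be the spectral projector of $\mathbf H$ on $(\mu/2,\mu]$. For $k\le T$,
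\[
\norm{\mP_\mu\vr_{k+1}}\le\Big(1-\frac{\mu h_k}2\Big)\norm{\mP_\mu\vr_k}+\frac{\lambda_0}8h_k\norm{\vr_k}+\frac{3\mu}2h_k\norm{\vr_k}\,\mathbb I\{h_k>1/\mu\}.
\]
Summing over $k$ and using \eqref{eq:budget} gives
\[
\sum_{k\le T}h_k\norm{\mP_\mu\vr_k}\le\frac2\mu\Big(\norm{\vr_0}+\frac{\lambda_0}8S\Big)+3\Gamma\mu .
\]
Now sum over $\mu$, using $\vr_k=\sum_\mu\mP_\mu\vr_k$, $\sum\mu\le2\lambda_1$ and $\sum1/\mu\le2/\lambda_0$. This gives $S\le4\norm{\vr_0}/\lambda_0+S/2+6\Gamma\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $R=1/(320\kappa)$. Since $m_0\ge\kappa^4$, Lemma~\ref{lem:kernel} applies with failure probability $\delta/2$. By \eqref{eq:subg}, $\norm{\vr_0}^2=O(n\log(2n/\delta))$ with probability at least $1-\delta/2$.

Suppose that all neurons are within $R$ of their start up to time $T$. Then $\norm{\mM_k-\Hi}\le\lambda_0/8$ for $k<T$. By \eqref{eq:alg} and Lemma~\ref{lem:path} with $\Gamma=2/\gamma$,
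\begin{equation}\label{eq:move}
\norm{\vw_r(T+1)-\vw_r(0)}\le2\sqrt{\frac{\lambda_1}m}\Big(12\Gamma\lambda_1+\frac{8\norm{\vr_0}}{\lambda_0}\Big)\le R,
\end{equation}
where the last step is the assumption on $m$. So these bounds hold at all times, and \eqref{eq:basic} gives
\[
B_\infty:=\sup_kB_k\le B_0+24\lambda_1+8\gamma\norm{\vr_0}/\lambda_0 .
\]
In particular $\sum_k\norm{\vr_k}\le B_\infty^2/\gamma<\infty$.

Let $\hat T=\inf\{k:h_k\le1/\lambda_1\}$. By \eqref{eq:alg}, $\min\{\hat T,T_\eps\}\le(\lambda_1^2-B_0^2)_+/(\gamma\sqrt\eps)$. For $k\ge\hat T$ we have $\norm{\vr_{k+1}}\le(1-\frac{7\lambda_0}{8B_\infty})\norm{\vr_k}$. Also $\norm{\vr_k}\le\norm{\vr_0}+\sqrt{mn}$ for all $k$, because $R\le1$. Therefore
\begin{equation}\label{eq:time}
T_\eps\le\min\{\hat T,T_\eps\}+\widetilde O\Big(\Big(\frac{B_0}{\lambda_0}+\kappa+\frac{\gamma\sqrt n}{\lambda_0^2}\Big)\log\frac1\eps\Big),
\end{equation}
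which is the stated bound.
\end{proof}

\section{Proof for Theorem~\ref{thm:width}}\label{app:width}

Throughout this appendix we assume $\mathcal E$ and $m\ge\theta^{-2}$, and that $\tau$ is small. After some common estimates, Part I treats Case (1) and Part II treats Case (2).

\subsection{Dynamics in one plane}

Call a neuron \emph{on} if it is active on all samples of the plane, \emph{off} if it is active on none, and \emph{split} otherwise. A neuron that is off never moves again in this plane. If $\norm{\vw_r}\le4\ell$, then $|\vw_r^\top\vx_j-z_r|\le\tau$ for every sample, so
\begin{equation}\label{eq:status}
z_r\ge\tau\ \Rightarrow\ \text{on},\qquad z_r<-\tau\ \Rightarrow\ \text{off}.
\end{equation}
Since $\norm\mG\le3$, a step moves a neuron by at most $2h_k\norm{\ve_k}/\sqrt m$. Also $\norm{\mM_k}\le3$, so $\norm{\ve_{k+1}}\le6\norm{\ve_k}$ when $h_k\le3/2$.

Suppose that all neurons are within $R\le1$ of their start at times $k$ and $k+1$. Those with $|z_r(0)|>R+\tau$ are on at both times or off at both times. By (E2), the block of $\mM_k$ for this plane, which we also call $\mM_k$, then satisfies
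\begin{equation}\label{eq:block}
\mM_k=\tfrac12\one\one^\top+O(R+\tau).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We show by induction that $|\bar e_k|\le\ell$ and $|u_+(k)-u_-(k)|\le1$. This implies the lemma, since $\norm{\ve_k}^2=2\bar e_k^2+\frac12(u_+(k)-u_-(k)-2)^2$. The case $k=0$ is (E3).

If the claim holds before time $k$, then up to time $k$ all neurons are within
\[
R=4\ell c_1/(\theta\Lambda\sqrt m)=O\big(c_1/(\tau\sqrt m)\big)=O(c_1)
\]
of their start. By \eqref{eq:block}, with $h=h_{k-1}$,
\[
|\bar e_k|\le(1-h/3)\ell+O(h(R+\tau)\ell)\le\ell .
\]
Next let $g(\vw)=\sigma(\vw^\top\vx_+)-\sigma(\vw^\top\vx_-)$, so that $|g(\vw)|\le2\theta\norm\vw\le\tau$ along the trajectory. If $|z_r(0)|>R+\tau$, then $g(\vw_r)$ has changed by at most $2\theta R$. For the remaining fraction $O(R+\tau)$ of neurons it has changed by at most $2\min\{R,\tau\}$. Hence
\[
|u_+(k)-u_-(k)|\le\tau+O(\sqrt m\,\tau R)=O(c_1)\le1 .\qedhere
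\]
\end{proof}

The rest of this appendix concerns the triple. If no neuron is split, the network is linear on the triple, so $u_1+u_{-1}=2u_0\cos\theta$. The inner product of $\ve_k$ with $(1,-2\cos\theta,1)$ is then $2\cos\theta$. Thus
\begin{equation}\label{eq:cert}
\text{no neuron is split at time }k\quad\Longrightarrow\quad\norm{\ve_k}^2\ge\tfrac23\cos^2\theta\ge\tfrac12 .
\end{equation}
By (E3), $\norm{\ve_0}\le4\ell$ and $\norm{\ve_0^\perp}=\sqrt{2/3}+O(\tau)\in[0.8,1]$.

\begin{lem}[Growth]\label{lem:grow}
Let $0<\beta\le1/2$. Suppose that $h_j\ge\frac43(1+\beta)$ and $\norm{\mM_j-\frac12\one\one^\top}\le\beta/(80K)$ for $j<k$. Then $|\bar e_{j+1}|\ge(1+\beta/2)|\bar e_j|$ for $j<k$, and $1/\sqrt2\le\norm{\ve_j}\le2K|\bar e_j|$ for $j\le k$.
\end{lem}

\begin{proof}
We maintain $\norm{\ve_j^\perp}\le K|\bar e_j|$. This holds at $j=0$ by (E4), and it implies $\norm{\ve_j}\le2K|\bar e_j|$. Since $\frac32h_j-1\ge1+\beta h_j$, the recursion \eqref{eq:M} gives
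\[
|\bar e_{j+1}|\ge(1+\tfrac12\beta h_j)|\bar e_j|,\qquad
\norm{\ve_{j+1}^\perp-\ve_j^\perp}\le\tfrac1{40}\beta h_j|\bar e_j|\le\tfrac1{20}(|\bar e_{j+1}|-|\bar e_j|).
\]
So the inequality persists, and $\norm{\ve_j^\perp-\ve_0^\perp}\le|\bar e_j|/20$. Hence either $|\bar e_j|\ge1$ or $\norm{\ve_j^\perp}\ge0.75$.
\end{proof}

Define
\[
\vs_k=(s_k,s_k')=-\frac1{\sqrt m}\sum_{t<k}h_t\sum_{j=-1}^1(\ve_t)_j\,\vx_j,\qquad
\xi_k=\frac{u_0(k)-1}{\sqrt m},\qquad
\Delta_k=\max_{r,\ t\le k}|z_r(t)-z_r(0)| .
\]
A neuron that is on at time $k$ moves by exactly $a_r(\vs_{k+1}-\vs_k)$. Let $\phi_r(k)\in\{0,\frac13,\frac23,1\}$ be the fraction of the triple on which neuron $r$ is active.

\begin{lem}[Scalar reduction]\label{lem:scalar}
Suppose that $\norm{\vw_r(t)}\le4\ell$ for all $r$ and $t\le k$, that $\Delta_k\le1/20$, and that $h_k\le3/2$.
\begin{itemize}
\item[(a)] $\ve_k/\sqrt m=\xi_k\one+O(\tau)$. The steps of $\vs$ and of each $\vw_r$ have length $O(|\xi_k|+\tau)$, and
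\[
s_{k+1}-s_k=-3h_k\xi_k+O(h_k\tau),\qquad z_r(k+1)-z_r(k)=a_r\phi_r(k)(s_{k+1}-s_k)+O(h_k\tau).
\]
\item[(b)] $\xi_k=\frac12s_k+O(\Delta_k^2+\tau)$, and so $s_{k+1}=(1-\frac32h_k)s_k+O(h_k(\Delta_k^2+\tau))$.
\item[(c)] If $|s_k'|\le2\ell$, and $|a_r\zeta_r(k)-s_k'|\le2\ell$ for every neuron that is not off, then $|s_{k+1}'|\le2\ell$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The three preactivations of each neuron are within $\tau$ of $z_r$, and $1/\sqrt m\le\tau$. This gives the first claim. The others follow from \eqref{eq:alg}, using $\cos\theta=1-O(\theta^2)$ and $\theta^2|\xi_k|=O(\tau)$.

(b) We have $\xi_0=O(\tau)$ and $\xi_k-\xi_0=\frac1m\sum_ra_r(\sigma(z_r(k))-\sigma(z_r(0)))$. Neurons with $z_r(0)\ge\Delta_k+\tau$ have always been on, so each of their terms equals $s_k$. They form a positive fraction $\frac12+O(\Delta_k+\tau)$, and in particular $|s_k|\le\Delta_k$. Neurons with $z_r(0)<-\Delta_k$ contribute zero. The rest form a fraction $O(\Delta_k+\tau)$, and each of their terms is at most $\Delta_k$ in absolute value.

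(c) The outer labels are equal, so
\[
s_{k+1}'=s_k'-\frac{2h_k\sin^2\theta}m\sum_r\chi_ra_r\zeta_r(k),
\]
where $\chi_r\in[0,1]$ is a secant slope of $\sigma$ and $\chi_r=0$ for neurons that are off. Thus $s_{k+1}'$ is a convex combination of $s_k'$ and the numbers $s_k'-a_r\zeta_r(k)$ for neurons that are not off.
\end{proof}

\subsection{Part I}

\begin{proof}[Proof of Lemma~\ref{lem:triple}]
Let $\nu$ be a small absolute constant and put $\beta_0=\nu^4$. The constants in $O(\cdot)$ do not depend on $\nu$. We choose $C_*$ large in terms of $\nu,\beta,K$, and then $\tau_*$ small. In particular, with $R_1=3C_*\tau$, we arrange that $R_1\le\nu^6$ and $R_1^2\le\nu\tau$. By (S1), for $x\ge0$,
\begin{equation}\label{eq:nojump}
h_k\ge\tfrac43-x\quad\Longrightarrow\quad h_{k+1}\ge\tfrac43-37x-96\nu^4 .
\end{equation}

\paragraph{Step 1: the oscillation becomes large.}
Let $k_1$ be the first time with $|\bar e_k|\ge\sqrt m\,\tau/\nu$. Then $k_1\ge1$. Suppose that $k\le k_1$ and that the hypotheses of Lemma~\ref{lem:grow} hold for $j<k$. The numbers $|\bar e_j|$, $j<k$, grow geometrically and lie between $1/K$ and $\sqrt m\,\tau/\nu$. One more step multiplies the residual by at most $6$. Hence $k\le C_*\Lambda$ and $\sum_{j\le k}\norm{\ve_j}\le C_*\sqrt m\,\tau$.

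By (S2), $h_k\ge\frac43(1+\beta)$. All neurons are within $R_1$ of their start up to time $k+1$, so \eqref{eq:block} gives the hypothesis on $\mM_k$. By induction, $k_1$ is finite, $\norm{\ve_k}^2\ge1/2$ for $k\le k_1$, and $h_{k_1}\ge4/3$. Moreover $\norm{\vs_{k_1}}\le R_1$, and Lemma~\ref{lem:scalar} gives $|s_{k_1}|\ge2\tau/\nu-O(\tau)\ge\tau/\nu$.

For $k\ge k_1$ put $\bar s_k=\max_{k_1\le t\le k}|s_t|$, so that $\tau\le\nu\bar s_k$. We prove the following by induction.

\begin{condition}\label{cond}
At time $k$: $\bar s_k\le\nu^2$, $\Delta_k^2\le\nu\bar s_k$, $|s_k'|\le2\ell$, and $\norm{\vw_r(k)}\le4\ell$ for all $r$.
\end{condition}

It holds at $k_1$. Assume that it holds on $[k_1,k]$. For $t$ in this interval, Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:rec}
\xi_t=\tfrac12s_t+O(\nu\bar s_t),\qquad s_{t+1}=(1-\tfrac32h_t)s_t+O(\nu h_t\bar s_t),\qquad \bar s_{t+1}\le2\bar s_t .
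\end{equation}
The \emph{exit time} of a neuron is the first time $j\ge k_1$ at which it is not on.

\paragraph{Step 2: exits occur only at full amplitude.}
We claim that every exit time $j\le k$ satisfies
\begin{equation}\label{eq:exit}
|s_j|=(1-O(\nu))\bar s_j,\qquad h_j=\tfrac43+O(\nu).
\end{equation}
Let $i\in[k_1,j]$ be the first time with $|s_i|=\bar s_j$. If $i>k_1$, then $|s_i|>\bar s_{i-1}$, and \eqref{eq:rec} forces $h_{i-1}\ge\frac43-O(\nu)$. So in all cases $h_i=\frac43+O(\nu)$ by \eqref{eq:nojump}, and $s_{i+1}=-(1+O(\nu))s_i$. With \eqref{eq:nojump}, this proves \eqref{eq:exit} when $j\le i+1$.

Now let $j\ge i+2$, and let $r$ be the exiting neuron. Choose $t\in\{i,i+1\}$ with $a_rs_t<0$. The neuron is on from time $t$ to time $j-1$, so $a_r(s_j-s_t)=z_r(j)-z_r(t)<\tau$. Hence
\[
|s_j|>|s_t|-\tau\ge(1-C_1\nu)\bar s_j
\]
for an absolute constant $C_1$.

Suppose that $h_{j-1}<\frac43-C_2\nu$, where $C_2$ is a sufficiently large absolute constant. Let $t_0\in(i,j-1]$ be the first time with $h_{t_0}<\frac43-C_2\nu$. By \eqref{eq:nojump}, $h_{t_0}\ge2/3$. Consider $t\in[t_0,j-1]$. If $h_t\ge2/3$, then \eqref{eq:rec} gives $|s_{t+1}|<(1-C_1\nu)\bar s_j$. If $h_t<2/3$, then $s_{t+1}$ is a convex combination of $s_t$ and a number of size $O(\nu\bar s_j)$, so the same bound persists. Thus $|s_j|<(1-C_1\nu)\bar s_j$, a contradiction. So $h_{j-1}\ge\frac43-C_2\nu$, and \eqref{eq:nojump} gives \eqref{eq:exit}.

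\paragraph{Step 3: the ratchet.}
We claim that a neuron with exit time $j\le k-1$ is not split at time $j+1$ and is off at time $j+2$. We may assume that it is split at time $j$. Then $|z_r(j)|\le\tau$ and $\phi=\phi_r(j)\in\{\frac13,\frac23\}$. By \eqref{eq:nojump}--\eqref{eq:exit},
\[
s_{j+1}-s_j=-(2+O(\nu))s_j,\qquad s_{j+2}-s_{j+1}=(2+O(\nu))s_j,\qquad \tau=O(\nu|s_j|).
\]
Apply Lemma~\ref{lem:scalar}(a). If $a_rs_j>0$, then $z_r(j+1)=-(2\phi+O(\nu))|s_j|<-\tau$, so the neuron is off. If $a_rs_j<0$, then $z_r(j+1)=(2\phi+O(\nu))|s_j|\ge\tau$. The neuron is then on and moves back at full speed:
\[
z_r(j+2)=(2\phi-2+O(\nu))|s_j|<-2\tau .
\]
Since $\norm{\vw_r(j+2)}\le4\ell+O(\bar s_k)\le8\ell$, it is off at time $j+2$.

\paragraph{Step 4: the amplitude stays small.}
We claim that $\bar s_{k+1}=O(\nu^3)$. Let $k_2$ be the first time after $k_1$ with $|s_{k_2}|\ge\nu^3$, or $\infty$ if there is none. If $k\le k_2+2$, the claim follows from $\bar s_{t+1}\le2\bar s_t$. So assume $k>k_2+2$.

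Every neuron with $a_rs_{k_2}<0$ and $0\le z_r(0)\le\nu^3/2$ has exited by time $k_2$. Otherwise it would be on with $z_r(k_2)\le\nu^3/2+2R_1-\nu^3<0$. By Step 3 and (E2), from time $k_2+2$ on, the fraction of neurons that are not off is at most $\frac12-\nu^3/20$. On the other hand, the neurons with $z_r(0)\ge0.1$ are on up to time $k$, and their fraction exceeds $0.4$.

For $k_2+2\le t<k$, write $\xi_{t+1}-\xi_t=\frac1m\sum_ra_r\chi_r(z_r(t+1)-z_r(t))$ with secant slopes $\chi_r\in[0,1]$. Lemma~\ref{lem:scalar}(a) gives
\[
\xi_{t+1}=(1-3h_tf_t)\xi_t+O(h_t\tau),\qquad f_t=\frac1m\sum_r\chi_r\phi_r(t)\in\big[0.4,\ \tfrac12-\nu^3/20\big].
\]
Since $h_t\le\frac43(1+2\nu^4)$, we have $|1-3h_tf_t|\le1-\nu^3h_t/20$. Therefore $|\xi_{t+1}|\le\max\{|\xi_t|,O(\tau/\nu^3)\}$. Up to time $k_2+2$ we have $\xi_t=O(\nu^3)$ by \eqref{eq:rec}, so this holds on all of $[k_1,k]$. By \eqref{eq:rec} again, $\bar s_k\le O(\nu^3)+O(\nu)\bar s_k$, which proves the claim.

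\paragraph{Step 5: closing the induction.}
By Step 3, up to time $k+1$ each neuron makes at most two nonzero steps from its exit time on. Each has length $O(\bar s_k)$. So for $k_1\le t\le k+1$,
\[
\vw_r(t)=\vw_r(0)+a_r\vs_{\min\{t,j\}}+O(R_1+\bar s_k),
\]
where $j\le\infty$ is the exit time. If the neuron is not off at time $k$, then $j\ge k-1$, so $|a_r\zeta_r(k)-s_k'|\le\ell+O(\nu^2)$. Lemma~\ref{lem:scalar}(c) gives $|s_{k+1}'|\le2\ell$, and hence $\norm{\vw_r(k+1)}\le4\ell$. By Step 4, $\bar s_{k+1}\le\nu^2$ and $\Delta_{k+1}^2=O(R_1^2+\bar s_{k+1}^2)\le\nu\bar s_{k+1}$. So Condition~\ref{cond} holds at all times $k\ge k_1$.

Finally, take any $k\ge k_1$. If no neuron is split, \eqref{eq:cert} applies. If one is split, then $k$ is its exit time by Step 3. Then \eqref{eq:rec} and \eqref{eq:exit} give $|\xi_k|\ge\bar s_k/3\ge\tau$, so $\norm{\ve_k}\ge\sqrt m\,\tau\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}, Case (1)]
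We apply Lemma~\ref{lem:triple} with $\beta/2$ in place of $\beta$. By \eqref{eq:window}, $\frac43(1+\beta)\le h_{-1}\le\frac43(1+2\beta_0)$. Since $\norm{\vr_{k+1}}\le6\norm{\vr_k}$, each increment of $B_k^2$ is at most six times the previous one. The function $x^{-1/2}$ is convex and decreasing, so (S1) holds.

Let $k$ be as in (S2). By \eqref{eq:range}, Lemma~\ref{lem:pair} applies up to time $k$. Therefore
\[
B_{k+1}^2-B_0^2=O\big(C_*\gamma(\sqrt m\,\tau+\sqrt n\,\Lambda^{3/2})\big)=O(C_*\sqrt c),
\]
where we used $\gamma^2m\tau^2\asymp m\Lambda/m_\star$. For small $c$ this gives $h_k\ge\frac43(1+\beta/2)$, which is (S2).
\end{proof}

\subsection{Part II}

In Case (2) the learning rate can fall quickly, and a split neuron may land back in the strip. We show that this can happen only during a bounded number of steps.

Here $\vr_k=\ve_k$. Put $A=1/(\gamma\sqrt m)$. By \eqref{eq:basic}, the hypotheses give $A^2=O(c)$ and $\tau^2/A^2=O(c)$. Suppose that no $c$ works. Then there is a sequence of instances satisfying $\mathcal E$, with $\beta$ and $K$ fixed, $A\to0$ and $\tau/A\to0$, each of which has $\norm{\ve_k}^2<1/2$ for some $k$. Limits and $o(\cdot)$ refer to this sequence. Note that $\gamma\le\tau/A\to0$ and $\gamma\norm{\ve_0}\le\tau/A\to0$.

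\paragraph{Step 1: the state near the peak.}
Let $k_0$ be the first time with $h_{k_0}<\frac43(1+\beta/2)$. By \eqref{eq:basic}, up to any time $k$ the neurons and $\vs$ have moved by at most $4B_kA$. For $k\le k_0$ this is at most $3A$. So \eqref{eq:block} and Lemma~\ref{lem:grow} apply, with $\beta/2$ in place of $\beta$. Hence $k_0$ is finite and $\norm{\ve_k}^2\ge1/2$ for $k\le k_0$.

Since $1/B_0\ge\frac43(1+\beta)$, the quantity $B_{k_0+1}^2-B_0^2=\gamma\sum_{k\le k_0}\norm{\ve_k}$ is bounded away from zero. By geometric growth, so is $\gamma|\bar e_{k_0}|$.

Let $Q_k=2B_k^2-3B_k+\gamma\norm{\ve_k}$. For $k<k_0$ we have $\norm{\ve_{k+1}}\le(\frac32h_k-1+O(Ah_k))\norm{\ve_k}$. With \eqref{eq:basic} this gives
\begin{equation}\label{eq:Q}
Q_{k+1}-Q_k=\gamma(\norm{\ve_k}+\norm{\ve_{k+1}})-3(B_{k+1}-B_k)\le O(A)(B_{k+1}-B_k).
\end{equation}
Since $Q_0\le\gamma\norm{\ve_0}$, we get $Q_{k_0}\le o(1)$. In particular $\gamma\norm{\ve_{k_0}}$ is bounded.

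\paragraph{Step 2: the limiting system.}
Pass to a subsequence along which $(B_{k_0},\sqrt3\gamma\bar e_{k_0})$ converges. As long as $B_k$ is bounded, \eqref{eq:block} and \eqref{eq:basic} give $\gamma\norm{\ve_k^\perp}\le\gamma+O(A)=o(1)$. By induction, for each fixed $i\ge0$, the pair $(B_{k_0+i},\sqrt3\gamma\bar e_{k_0+i})$ converges to $(\hat B_i,\hat e_i)$, where
\[
\hat B_{i+1}^2=\hat B_i^2+|\hat e_i|,\qquad \hat e_{i+1}=\Big(1-\frac3{2\hat B_{i+1}}\Big)\hat e_i .
\]
Let $\hat Q_i=2\hat B_i^2-3\hat B_i+|\hat e_i|$. By Step 1, $\hat e_0\ne0$, $\hat B_0\le3/4$ and $\hat Q_0\le0$. If $\hat B_i<3/2$ and $\hat Q_i\le0$, then $\hat B_{i+1}^2\le3\hat B_i-\hat B_i^2<9/4$. The computation in \eqref{eq:Q} then gives $\hat Q_{i+1}\le\hat Q_i$. So $\hat B_i<3/2$ for all $i$.

It follows that the $\hat e_i$ are nonzero, alternate in sign and tend to zero. Thus $\hat B_i$ is strictly increasing and eventually exceeds $3/4$. By Lemma~\ref{lem:scalar}, $s_{k_0+i}/A\to\hat s_i:=2\hat e_i/\sqrt3$. The step lengths $d_i=|\hat s_{i+1}-\hat s_i|$ satisfy
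\[
\frac{d_{i+1}}{d_i}=\frac{3/2-\hat B_{i+1}}{\hat B_{i+2}},
\]
which is strictly decreasing in $i$. We can therefore fix $i$ such that, for all $j\ge i$,
\[
\hat B_j>\tfrac34,\qquad |\hat s_{j+1}|<|\hat s_j|,\qquad d_{j+1}/d_j\in(0,1)\setminus\{\tfrac13,\tfrac23\}.
\]

\paragraph{Step 3: the strip empties.}
From now on we count time from $k_0$. Given a neuron, choose $j\in\{i,i+1\}$ with $a_r\hat s_j<0$. Suppose that it is not off at time $j$. By Lemma~\ref{lem:scalar}(a), $z_r$ then increases by at least $d_jA/3-o(A)$. So the neuron is on at time $j+1$, and
\[
z_r(j+2)=z_r(j)+\big(\phi_r(j)d_j-d_{j+1}\big)A+o(A),
\]
uniformly in $r$. If $\phi_r(j)=1$, the coefficient of $A$ is positive. Otherwise it is nonzero and $|z_r(j)|\le\tau=o(A)$. In both cases the neuron is not split at time $j+2$. If it is on at all times from $j+2$ to $k-1$, then
\begin{equation}\label{eq:stay}
z_r(k)=z_r(j+2)+a_r(s_k-s_{j+2})\ge|s_{j+2}|-|s_k| .
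\end{equation}
Since $|\hat s_{i+2}|>|\hat s_{i+3}|>|\hat s_{i+4}|$, every neuron that is on at its time $j+2$ stays on up to time $i+4$.

\paragraph{Step 4: the strip stays empty.}
We show by induction on $k\ge i+4$ that $|s_k|\le|s_{i+4}|$, that $|s_k'|\le2\ell$, and that the same neurons are still on. If this holds up to time $k$, those neurons satisfy $\vw_r(t)=\vw_r(0)+a_r\vs_t+O(A)$ for $t\le k+1$, where $\vw_r(0)$ still denotes the initialization. All other neurons are off and within $O(A)$ of their start. So Lemma~\ref{lem:scalar} applies with $\Delta_k=O(A)$. It gives $|s_{k+1}'|\le2\ell$ and, uniformly in $k$,
\[
s_{k+1}=(1-\tfrac32h_k)s_k+h_k\,o(A).
\]
The step sizes are now below $4/3$ by a fixed margin, so $|1-\frac32h_k|\le1-c'h_k$ for a fixed $c'>0$. Hence $|s_{k+1}|\le\max\{|s_k|,o(A)\}\le|s_{i+4}|$. By \eqref{eq:stay} and \eqref{eq:status}, the same neurons are on at time $k+1$.

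So \eqref{eq:cert} applies at all times from $i+4$ on. At times $0,\dots,i+3$ the residual is of order $1/\gamma\to\infty$. Earlier times were covered in Step 1. Thus $\norm{\ve_k}^2\ge1/2$ for all $k$ far enough along the subsequence, a contradiction. \qed

\section{Proof for Theorem~\ref{thm:trade} and Proposition~\ref{prop:variants}}\label{app:trade}

Work on $\mathcal E$. Let $k^*$ be the first $k$ with $\sum_{j<k}h_j>c_1/(\theta\Lambda)$, or $\infty$ if there is none. Since $h_j\le3/2$, we have $k^*=\Omega(\kappa/\Lambda)$. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:slow}
\norm{\vr_k}^2\ge p/2\ge n/10\quad\text{for }k<k^*,\qquad\text{and so}\quad T_\eps\ge k^* .
\end{equation}
In proving lower bounds we may therefore assume that $k^*$ is finite.

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
\emph{Lower bound.} By \eqref{eq:slow}, $B_{k+1}^2\ge(k+1)\gamma\sqrt{n/10}$ for $k<k^*$. So $c_1/(\theta\Lambda)=O(\sqrt{k^*/(\gamma\sqrt n)})$, and
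\[
T_\eps=\Omega\Big(\frac\kappa\Lambda+\frac{\gamma\sqrt n\,\kappa^2}{\Lambda^2}\Big),\qquad\text{where}\quad \gamma\sqrt n\,\kappa^2\asymp\kappa\sqrt{m_0/m_\star}.
\]
Let $c_2$ be the constant of Theorem~\ref{thm:width}, whose proof holds on $\mathcal E$ for all $\alpha$ at once. If $T_\eps$ is finite, one of the last two conditions of Case (1) fails. If $\gamma\sqrt n>c_2\lambda_1^2\Lambda^{-3/2}$, then $T_\eps=\Omega(c_2\kappa^2\Lambda^{-7/2})$. If $m_\star<m\Lambda/c_2$, then $T_\eps=\Omega(\kappa/\Lambda+\sqrt{c_2}\,\kappa\Lambda^{-5/2}\sqrt{m_0/m})$. Either bound implies the claim.

\emph{Upper bound.} Run the induction of Appendix~\ref{app:upper} in each plane separately, using Lemma~\ref{lem:kernel} with failure probability $\delta/(2n)$ per plane. Since $\norm{\ve_k}\le\norm{\vr_k}$, each plane satisfies \eqref{eq:budget} with $\Gamma=2/\gamma$. If $h_0\le1/\lambda_1$, it does so with $\Gamma=0$. Since $\norm{\ve_0}=O(\ell)$, inequality \eqref{eq:move} holds in each plane once $m\ge C(\kappa^4\Lambda+\kappa^2\Gamma^2)$. In that case the block diagonal matrices satisfy $\norm{\mM_k-\Hi}\le\lambda_0/8$ for all $k$. We use this three times.
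\begin{itemize}
\item Gradient descent with step size $1/\lambda_1$ has $\Gamma=0$, and its residual contracts by $1-7/(8\kappa)$ per step.
\item If $\gamma\sqrt n=8$, then $B_1\ge\lambda_1$ by \eqref{eq:slow}. So $\Gamma=0$ and $\hat T=0$, and \eqref{eq:time} gives $T_\eps=\widetilde O(\kappa^2\log(1/\eps))$.
\item Choose $\gamma$ so that $m_\star=c_3\min\{m,m_0/\Lambda^2\}$, with $c_3$ a small absolute constant. The width condition holds because $\kappa^2\Gamma^2\asymp m_\star$. By \eqref{eq:basic}, $\gamma\sqrt n\,\kappa/\Lambda=\Omega(c_3^{-1/2})$. So by \eqref{eq:slow}, $B_k$ exceeds $\lambda_1$ within $O(\kappa/\Lambda)$ steps. Then \eqref{eq:time} gives $T_\eps=\widetilde O((\kappa+\kappa\sqrt{m_0/m})\log(1/\eps))$.
\end{itemize}
The better of the last two choices attains $T^*(m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) Each increment of $B_k^2$ is at most $36$ times the previous one, so (S1) holds as in Part I. For $k$ as in (S2), Lemma~\ref{lem:pair} gives $B_{k+1}^2-B_0^2=O(C_*^2\gamma(m\tau^2+n\Lambda^2))=O(C_*^2c)$. So Lemma~\ref{lem:triple} applies with $\beta/2$.

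(b) Let $g=\alpha n/\eta$. By \eqref{eq:slow} and $B_0\ge2/3$, we have $B_{k+1}\ge(1+g(k+1))/4$ for $k<k^*$. Hence $c_1/(\theta\Lambda)\le\frac4g\log(1+gk^*)$. Solve for $k^*$ and use $\theta\asymp\lambda_0$.
\end{proof}

\section{Technical Lemmas}

\begin{lem}[Standard facts]\label{lem:tools}\leavevmode
\begin{itemize}
\item[(a)] \citep[Theorem 1.3]{tropp} If $\mathbf Y_1,\dots,\mathbf Y_m$ are i.i.d.\ $n\times n$ matrices with $0\preceq\mathbf Y_r\preceq b\mathbf I$, then $\mathbb P(\norm{\frac1m\sum_r\mathbf Y_r-\mathbb E\mathbf Y_1}>bt)\le2ne^{-mt^2/8}$.
\item[(b)] \citep{massart} The empirical distribution function $F_m$ of $m$ i.i.d.\ samples from $F$ satisfies $\mathbb P(\sup|F_m-F|>t)\le2e^{-2mt^2}$.
\item[(c)] (Schur) If $\mathbf A,\mathbf B\succeq0$, then $\mathbf A\circ\mathbf B\succeq0$ and $\norm{\mathbf A\circ\mathbf B}\le\norm{\mathbf B}\max_iA_{ii}$.
\end{itemize}
\end{lem}

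\begin{lem}\label{lem:var}
If $(g_j)$ are jointly Gaussian with correlation matrix $\Sigma$ and the functions $f_j$ are bounded, then $\operatorname{Var}\sum_jf_j(g_j)\le\norm\Sigma\sum_j\operatorname{Var}f_j(g_j)$.
\end{lem}

\begin{proof}
This is a standard consequence of the Hermite expansion. Standardize the $g_j$, and let $\mathbf c_q$ be the vector of $q$-th orthonormal Hermite coefficients of the $f_j$. The left side is $\sum_{q\ge1}\mathbf c_q^\top\Sigma^{\circ q}\mathbf c_q$, and $\norm{\Sigma^{\circ q}}\le\norm\Sigma$ by Lemma~\ref{lem:tools}(c).
\end{proof}

Suppose that $|g(\vw)|\le|\vw^\top\vv|$ for all $\vw$. Then $\mathbb Ee^{ta_rg(\vw_r(0))}\le\mathbb E\cosh(t\vw_r(0)^\top\vv)=e^{t^2\norm\vv^2/2}$, so
\begin{equation}\label{eq:subg}
\mathbb P\Big(\Big|\frac1{\sqrt m}\sum_ra_rg(\vw_r(0))\Big|>t\norm\vv\Big)\le2e^{-t^2/2}.
\end{equation}

\begin{lem}\label{lem:init}
If $m\ge\theta^{-2}$, then $\mathbb P(\mathcal E)\ge1-O(1/K+1/\sqrt m)$.
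\end{lem}

\begin{proof}
We have $e^{-\ell^2/2}=(mn)^{-2}$. So (E1) follows from $\mathbb P(\norm{\vw_r(0)}>\ell)=e^{-\ell^2/2}$ and a union bound. For (E2), apply Lemma~\ref{lem:tools}(b) with $t=\tau/2$ to the variables $a_r+\Phi(z_r(0))$, where $\Phi$ is the normal distribution function. For (E3), use \eqref{eq:subg} with $\vv=\vx_i$ and $\vv=\vx_i-\vx_j$. Finally, on the triple, $\bar e_0+\frac13$ is a normalized sum of $m$ i.i.d.\ centered variables with variance at least $1/18$ and bounded third moment. By the Berry--Esseen theorem, (E4) fails with probability $O(1/K+1/\sqrt m)$.
\end{proof}

\end{document}
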